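# A Short Proof of EF1 for Three Agents with Binary Externalities and No Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz, Suksompong, Sun, and Walsh proved that three agents with additive externalities, binary values, and no chores always admit an allocation that is envy-free up to one item (EF1), and that one can be found in polynomial time. Their proof ends in an exhaustive computer search. We give a short, self-contained proof by hand. After two of their reduction rules have been applied, we set aside at most one item, line up the others, deal them into three piles, and let the agents choose. The algorithm runs in linear time.

## 1 Introduction

When indivisible items are divided, an agent often cares about who receives the items that she does not. Under such *externalities*, she envies another agent if she would gain from exchanging bundles with that agent. An allocation is *envy-free up to one item* (EF1) if each such gain disappears once a suitable item is disregarded.

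Aziz et al. (2023) introduced this version of EF1 and proved that it is attainable in polynomial time for three agents with additive binary valuations and no chores. Their proof uses six reduction rules. The first three leave 18 types of items, and the other three leave 21 combinations of types with up to 12 items each. A program checks these combinations, and a further argument reinserts the items that were postponed along the way.

We reprove this theorem under exactly the same assumptions. Three agents make six comparisons, one for each ordered pair, and our proof rests on two observations about them.

First, only four comparisons need attention when the bundles are formed. If agents 1 and 2 then choose in turn, each by the standard she applies to agent 3, neither of them envies agent 3.

Second, each comparison counts the items in a certain set. After two reduction rules, a renaming of the agents, and the removal of at most one item, the four relevant sets are intervals of a single ordering. Dealing the items cyclically splits all four evenly. The removed item can go to agent 3, whom nobody envies.

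The proof has two short cases and relies on no outside result.

## 2 Related Work

Envy-freeness through exchanges of bundles is due to Velez (2016). Deligkas et al. (2024) showed that, under binary valuations, EF1 coincides with envy-freeness up to any item (EFX). Their EFX result for three agents with binary valuations and no chores is derived from the theorem of Aziz et al., so our proof removes its dependence on a computer as well. Connor et al. (2026) showed that EF1 allocations can fail to exist when there are many agents, even with binary valuations and no chores. Both papers cite Aziz et al. for the three-agent theorem, and we know of no other proof of it.

Several of our ingredients are borrowed. Our two reduction rules come from the appendix of Aziz et al. (2023): they are the general form of their Rule 1, and their Rule 5. We reprove both. Measuring envy by differences of values also comes from that paper, and Connor et al. (2026) develop it into the *asymmetric envy model*. Letting agents pick among prepared bundles is the classical idea of cut-and-choose. That cyclic dealing splits every interval evenly is folklore; see Antoniadis et al. (2011) for related balanced colorings. Our contribution is to find the interval structure in the reduced instance and to combine it with choosing.

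## 3 Model

Let $N=\{1,2,3\}$ be the set of agents and $A$ a set of $m$ items. An *allocation* of $B\subseteq A$ is a partition $\pi=(\pi_1,\pi_2,\pi_3)$ of $B$ into possibly empty bundles. When $B$ is not mentioned, it is $A$. Agent $i$ obtains value $V_i(j,a)$ if item $a$ goes to agent $j$, and values are additive:
$$V_i(\pi)=\sum_{j\in N}\sum_{a\in\pi_j}V_i(j,a).$$
Valuations are *binary* if every $V_i(j,a)$ is $0$ or $1$. There are *no chores* if $V_i(i,a)\ge V_i(j,a)$ for all $i,j,a$. We write $\pi^{i\leftrightarrow j}$ for $\pi$ with the bundles of $i$ and $j$ exchanged.

**Definition 3.1** (EF1; Aziz et al. 2023). An allocation $\pi$ is *EF1* if, for all distinct $i,j\in N$, one can delete at most one item from $\pi$ so that the resulting allocation $\lambda$ satisfies $V_i(\lambda)\ge V_i(\lambda^{i\leftrightarrow j})$.

## 4 Three Agents

**Theorem 4.1.** *Every instance with three agents, additive binary valuations, and no chores has an EF1 allocation. Such an allocation can be found in time $O(m)$.*

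We first express EF1 as a counting condition. We then give the dealing lemma and the two reduction rules, and finally combine them.

### 4.1 Envy as Counting

For distinct agents $i,j$, the difference $V_i(i,a)-V_i(j,a)$ is $0$ or $1$. Let $S_{ij}$ be the set of items for which it is $1$. By additivity,
$$\Delta_{ij}(\pi):=V_i(\pi)-V_i(\pi^{i\leftrightarrow j})=|\pi_i\cap S_{ij}|-|\pi_j\cap S_{ij}|.$$
If $\Delta_{ij}(\pi)=-1$, deleting an item of $\pi_j\cap S_{ij}$ ends the envy of $i$ towards $j$. It therefore suffices to find an allocation with
$$\Delta_{ij}(\pi)\ge -1\quad\text{for all distinct } i,j\in N. \tag{1}$$

### 4.2 Dealing and Choosing

An *interval* of an ordering is a possibly empty set of consecutive items.

**Lemma 4.2.** *Suppose that $B\subseteq A$ is ordered so that each of $S_{12},S_{21},S_{31},S_{32}$ meets $B$ in an interval. Then $B$ has an allocation $\pi$ that satisfies (1) and has $\Delta_{13}(\pi)\ge0$ and $\Delta_{23}(\pi)\ge0$.*

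*Proof.* Deal the items of $B$ in order into three piles, cyclically. An interval of length $\ell$ contributes $\lfloor \ell/3\rfloor$ or $\lceil \ell/3\rceil$ items to each pile. Hence $\Delta_{12},\Delta_{21},\Delta_{31},\Delta_{32}\ge-1$, whichever agent receives which pile.

Agent 1 takes a pile with the most items of $S_{13}$. Of the other two piles, agent 2 takes one with the most items of $S_{23}$. Agent 3 receives the last pile. Both other agents could have taken that pile, so $\Delta_{13},\Delta_{23}\ge0$. ∎

### 4.3 Reduction Rules

From now on, $i,j,k$ denote the three agents in any order. Let
$$P_i=S_{ij}\cap S_{ik}$$
be the set of items that count in both comparisons made by agent $i$.

**Reduction Rule 1.** *If an item lies in neither $S_{ij}$ nor $S_{kj}$, give it to agent $j$.*

**Reduction Rule 2.** *If there are distinct items $a_1\in P_1$, $a_2\in P_2$, $a_3\in P_3$, give $a_i$ to agent $i$ for each $i$.*

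Neither rule decreases any of the six differences. Under Rule 1, only $\Delta_{ij}$ and $\Delta_{kj}$ could decrease, and the item counts in neither. Under Rule 2, each $\Delta_{ij}$ gains one from $a_i$ and loses at most one from $a_j$. It is thus enough to achieve (1) on the items that the rules leave unallocated.

### 4.4 Proof of Theorem 4.1

Apply the two rules for as long as possible, and restrict $A$, the sets $S_{ij}$, and the sets $P_i$ to the remaining items. Since Rule 1 does not apply,
$$S_{ij}\cup S_{kj}=A\quad\text{for all distinct } i,j,k. \tag{2}$$

**Case 1: some $P_i$ has at most one item.** Rename the agents so that $|P_3|\le1$, and let $B=A\setminus P_3$. Then
$$B\setminus S_{21}\ \subseteq\ B\cap S_{31}\ \subseteq\ B\setminus S_{32}\ \subseteq\ B\cap S_{12}.$$
The first and last inclusions follow from (2). The middle one holds because $B$ contains no item of $P_3=S_{31}\cap S_{32}$.

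Order $B$ so that these four nested sets are prefixes. Then $S_{31}$ and $S_{12}$ meet $B$ in prefixes, while $S_{21}$ and $S_{32}$ meet $B$ in suffixes. Allocate $B$ by Lemma 4.2, and give the item of $P_3$, if there is one, to agent 3. This last step can decrease only $\Delta_{13}$ and $\Delta_{23}$, each by at most one. Both were nonnegative, so (1) holds.

**Case 2: every $P_i$ has at least two items.** If there were an item $a_i\in P_i\setminus P_j$, we could pick $a_k\in P_k\setminus\{a_i\}$ and then $a_j\in P_j\setminus\{a_k\}$. These three items would be distinct, and Rule 2 would apply. Hence $P_1=P_2=P_3$.

It follows that $S_{ki}\subseteq S_{ij}$. Indeed, by (2), an item of $S_{ki}$ lies in $S_{ij}$ or in $S_{ki}\cap S_{kj}=P_k=P_i\subseteq S_{ij}$. Therefore
$$S_{31}\subseteq S_{12}\subseteq S_{23}\subseteq S_{31}
\qquad\text{and}\qquad
S_{32}\subseteq S_{21}\subseteq S_{13}\subseteq S_{32},$$
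so each of the six sets equals $S_{12}$ or $S_{21}$. By (2), these two sets cover $A$. List the items of $S_{12}\setminus S_{21}$ first, those of $S_{12}\cap S_{21}$ next, and those of $S_{21}\setminus S_{12}$ last. Both sets are now intervals, and Lemma 4.2 with $B=A$ gives (1).

**Running time.** In one pass, put the items into a constant number of buckets according to which of the six sets contain them. A possible application of either rule can be found by inspecting at most three items per bucket, so each of the at most $m$ applications takes constant time. In both cases, the ordering is a concatenation of buckets. Dealing and choosing take time $O(m)$. ∎

## 5 Conclusion

For three agents with additive binary valuations and no chores, an EF1 allocation can be obtained from two reduction rules, one cyclic deal, and two choices. We used the assumptions on the values only to represent each comparison by a set of items. The argument does not settle the conjecture of Aziz et al. (2023) that the no-chore assumption can be dropped for three agents with binary valuations, since the differences of values may then have both signs.
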